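\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\done}{\ $\blacksquare$\medskip}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large Simultaneous games with a truthful oracle for every player:}

\medskip

{\Large How much silence is needed?}

\bigskip

(Claude. Autonomous unpublished manuscript)
\end{center}

\begin{abstract}
An oracle either reports a player's final action truthfully or remains silent. Offering this service to all players at once appears paradoxical, since each report can change the actions described in the others. We show that it is possible with very little silence when the players have few actions, provided that the oracle knows how each player will respond and may choose which reports to withhold. Suppose that each of $n$ players has at most $q$ actions and is owed at most $d$ reports. For arbitrary response rules, there is an outcome in which every report is true and no player is denied more than $\sqrt{2dq\ln n}$ reports. When $n$ exceeds a fixed power of $d$, we construct networks that force a silence of order $\min\{d,\sqrt{d(q\ln q+\ln n)}\}$ on some player. In that range the optimal order is therefore determined both for fixed $q$ and for $q$ at least a fixed positive power of $n$. If $n$ is also polynomial in $d$, every player can be guaranteed almost all of her reports exactly when $q=o(d/\ln d)$. When everyone spies on everyone and $q$ is fixed, the optimal silence has order $\sqrt n$, whereas every order of moves withholds half of all reports.
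\end{abstract}

\section{Introduction}

A firm that spies on its rivals is usually being spied on as well. Models of espionage avoid the resulting circularity by fixing an order of moves, so that the spy learns about a decision that has already been made. In Solan and Yariv (2004) the spy buys a noisy signal of that decision. In the Oracle Games of Young and Belmonte (2020) she pays $x$ to an oracle, which reveals the opponent's realized action with probability $I(x)$ and otherwise says nothing. Young and Belmonte point out the apparent impossibility of giving a second oracle to the other player, and they suggest auctions or additional rounds as substitutes.

We take up the problem in its original form, for any number of players. Reports must concern final actions, they must all be true, and players may respond to them in any way. The oracle's only freedom is silence. How many reports must it withhold?

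Earlier approaches to self-referential prediction relax one of these requirements. Grunberg and Modigliani (1954) obtain correct public forecasts when reactions are continuous. The reflective oracles of Fallenstein, Taylor and Christiano (2015) answer questions about probabilities rather than realizations, and Heitzig (2026) allows set-valued forecasts. Baumeler and Wolf (2016) study consistent communication without a causal order, with no requirement that messages be true reports.

Two other lines of work are mathematically closer to ours. Kalai (2004) and Azrieli and Shmaya (2013) find approximate pure equilibria in games where each opponent has little influence. We borrow their idea of sampling from a mixed equilibrium, but a response rule need not have any such continuity. The fixed-point cycle problem (Chaudhury et al., 2021; Berendsohn et al., 2022) asks, in our language, for one consistent cycle of players, each of whom hears one report. Sivashankar (2026) shows that $O(q)$ players with $q$ actions suffice for this. We ask that all players hear almost all of their reports at the same time.

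Let $r(n,d,q)$ be the silence per player that is needed in the worst case when $n$ players have at most $q$ actions and are owed at most $d$ reports each. We assume that the oracle knows the response rules and selects the reports to withhold. Our main result (Theorems \ref{upper} and \ref{lower}) is
\begin{equation}\label{main}
c\min\bigl\{d,\sqrt{d(q\ln q+\ln n)}\bigr\}\ \le\ r(n,d,q)\ \le\ \min\bigl\{d,\sqrt{2dq\ln n}\bigr\}.
\end{equation}
The upper bound holds for all parameters. The lower bound holds for $d\ge2$ and $n\ge d^{C}$, where $c$ and $C$ are absolute constants. In particular, if $q=o(n/\ln n)$, every player can be told the final actions of almost all the others. With $2n$ actions, by contrast, the players can prevent every cycle of reports. So the feasibility of symmetric oracles is governed by the number of actions in relation to the number of reports.

Section 2 gives two examples and the definitions. Section 3 identifies two situations in which nothing improves on an order of moves. Section 4 proves (\ref{main}). Section 5 shows that for fixed $q$ the logarithm disappears when everyone spies on everyone, and Section 6 lists what remains open.

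\section{Preliminary Considerations}

\subsection{Motivating Example 1}

Two players play matching pennies. One copies whatever she is told about her opponent, and the other does the opposite of whatever he is told. If both receive a true report, their actions must be both equal and different. One of the two reports must therefore be withheld.

\subsection{Motivating Example 2}

Now replace each player by a side of $k$ players, with $k$ even. Everyone is owed a report on each member of the other side. A matcher plays the action that is reported most often, choosing heads in a tie, and a mismatcher plays the opposite of that action. Under full disclosure each side is unanimous, so the paradox remains. An order of moves removes it at the cost of half of all reports.

There is a much cheaper solution. Let half of each side play heads, and withhold a single report from each player. By withholding either a head or a tail, the oracle can induce either action. It can thus bring about the very profile that it is describing, while delivering $k-1$ of every player's $k$ reports.

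\subsection{General Definitions for Symmetric Oracles}

There are $n\ge2$ players, and player $i$ has an action set $A_i$ with $2\le|A_i|\le q$. She is owed reports on a set $N_i$ of other players, and we say that she \emph{watches} them. The sets $N_i$ form the \emph{network}. In the direct extension of an Oracle Game, player $i$ pays $x_i$ and each opponent enters $N_i$ independently with probability $I(x_i)$. Our upper bounds hold for every realization of the network.

A \emph{message} to player $i$ is a pair $(R,a_{N_i\setminus R})$. It consists of a withheld set $R\subseteq N_i$ and the reported actions of the remaining members of $N_i$. A \emph{plan} is any function $f_i$ from messages to $A_i$. If a player randomizes over plans, the oracle knows the realized plan, just as the one-sided oracle knows the realized pure strategy.

\begin{Definition}
An outcome $(a,R_1,\dots,R_n)$ is consistent if
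$$a_i=f_i(R_i,a_{N_i\setminus R_i})\qquad\text{for every } i.$$
The silence of player $i$ is $|R_i|$.
\end{Definition}

A consistent outcome always exists, since the oracle may withhold everything.

\begin{Definition}
$r(n,d,q)$ is the least integer $r$ with the following property. For every network of $n$ players with $|N_i|\le d$ and $|A_i|\le q$, and for all plans, some consistent outcome has $|R_i|\le r$ for every $i$.
\end{Definition}

This quantity is nondecreasing in each argument and is at most $d$. Some reports may be worth more than others, so we also allow weights $w_{ij}\ge0$ for $j\in N_i$, and write $w_i(R)=\sum_{j\in R}w_{ij}$. All weights equal $1$ unless they are mentioned.

\begin{Definition}
An action $b\in A_i$ is $r$-justified at a profile $a$ if $f_i(R,a_{N_i\setminus R})=b$ for some $R\subseteq N_i$ with $w_i(R)\le r$. We write $U_{i,b}(r)\subseteq\prod_{j\in N_i}A_j$ for the set of profiles at which $b$ is not $r$-justified.
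\end{Definition}

The oracle's task is to find a profile at which each player's own action is justified.

\section{Fundamental Properties of Symmetric Oracles}

The \emph{report graph} of an outcome has an arc from $i$ to each $j\in N_i\setminus R_i$. It is acyclic exactly when the reports could be delivered under some order of moves. The first proposition explains why we let the oracle know the plans. Its counting step is a form of the equivalence between missing and multiple fixed points in Baumeler and Tselentis (2021).

\begin{Proposition}\label{blind}
Suppose that the withheld sets $R_i(a)$ are functions of the action profile alone, and that for all plans some outcome $(a,R_1(a),\dots,R_n(a))$ is consistent. Then the report graph is acyclic at every profile.
\end{Proposition}

\pf Under independent uniformly random plans, each profile is consistent with probability $\prod_i|A_i|^{-1}$. The number of consistent profiles has mean $1$ and is never $0$, so it always equals $1$.

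Suppose that the report graph at $a$ has a cycle, and let $a'$ differ from $a$ exactly on that cycle. Let each player $i$ off the cycle always play $a_i$. Let each player $i$ on the cycle play $a_i$ after the message that she receives at $a$, and $a_i'$ after any other message. Her message at $a$ is false at $a'$, so she receives a different one there. Both $a$ and $a'$ are then consistent, a contradiction.\done

Even knowledge of the plans is useless when there are many actions.

\begin{Proposition}\label{many}
If every player has $2n$ actions, then on any network there are plans for which every consistent outcome has an acyclic report graph.
\end{Proposition}

\pf The actions are the \emph{heights} $0,\dots,n-1$ and the $n$ \emph{residues} modulo $n$. If player $i$ is told of a residue, she takes the lowest-numbered player $j$ reported to play one. She plays the residue $a_j+1$ if $j<i$, and $a_j$ otherwise. (This is the standard labeling without fixed-point cycles; see Berendsohn et al., 2022.) If she is told nothing, she plays height $0$. If she is told only heights, with maximum $h$, she plays height $h+1$ when $h<n-1$ and residue $0$ when $h=n-1$.

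In a consistent outcome, the presence of height $n-1$ implies the presence of all $n$ heights, which leaves no player to play a residue. So the last clause is never used, and every player with a residue follows another such player. If there were any, they would contain a cycle. Around it the residue is increased between $1$ and $n-1$ times, which is impossible modulo $n$. Hence all actions are heights, and they decrease strictly along arcs.\done

Our positive results use only one property of plans.

\begin{Lemma}\label{helly}
Choose a profile $a^b\in U_{i,b}(r)$ for every $b\in A_i$, and let $R$ be the set of coordinates on which these profiles are not all equal. Then $w_i(R)>r$.
\end{Lemma}

\pf Withholding $R$ gives the same message at all the chosen profiles. Let $b$ be the response to it. If $w_i(R)\le r$, then $b$ is $r$-justified at $a^b$, contrary to the choice of $a^b$.\done

\section{Main Results}

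We first show that a little silence is always enough, and then construct networks in which it is needed.

\subsection{Sufficient Silence}

The next lemma applies the sequential coupling of Marton (1996) to many sets at once. Its point is that the cost grows only as the square root of the number of sets.

\begin{Lemma}\label{coupling}
Let $\mu=\prod_j\mu_j$ be a product probability measure on a finite product space, let $w_j\ge0$, and let $U_1,\dots,U_k$ have positive measure. There are points $a^b\in U_b$ that agree outside a set $R$ of coordinates with
$$w(R)\le\|w\|_2\Bigl(2\sum_{b=1}^k\ln\frac1{\mu(U_b)}\Bigr)^{1/2}.$$
\end{Lemma}

\pf We generate random points $a^b$ with laws $\nu_b=\mu(\cdot\mid U_b)$, one coordinate at a time. At coordinate $j$, let $p_b$ be the conditional law of $a^b_j$ under $\nu_b$, given the earlier coordinates of $a^b$. For each value $z$, assign $z$ to all the points with probability $\min_bp_b(z)$. With the remaining probability $\delta_j$, draw their coordinates from the respective residual distributions. Each $a^b$ then has law $\nu_b$.

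Summing over the support of $\mu_j$, we have
$$\delta_j=\sum_z\mu_j(z)\max_b\Bigl(1-\frac{p_b(z)}{\mu_j(z)}\Bigr).$$
Jensen's inequality and the bound $(1-t)_+^2\le2(t\ln t-t+1)$ for $t\ge0$ give
$$\delta_j^2\le\sum_b\sum_z\mu_j(z)\Bigl(1-\frac{p_b(z)}{\mu_j(z)}\Bigr)_+^2\le2\sum_b\mathrm{KL}(p_b\,\|\,\mu_j),$$
where $\mathrm{KL}$ is relative entropy. By the chain rule,
$$\sum_j\mathbb E\,\delta_j^2\le2\sum_b\mathrm{KL}(\nu_b\,\|\,\mu)=2\sum_b\ln\frac1{\mu(U_b)}.$$
The set $R$ of disagreements satisfies $\mathbb E\,w(R)\le\sum_jw_j\,\mathbb E\,\delta_j$, and the Cauchy--Schwarz inequality completes the proof.\done

\begin{Proposition}\label{safe}
Let $0<\eta<1$ and $r\ge\|w_i\|_2\sqrt{2q\ln(1/\eta)}$. For every plan $f_i$ and every product distribution $\mu$ of the other players' actions, some action $b$ has $\mu(U_{i,b}(r))<\eta$.
\end{Proposition}

\pf Otherwise Lemma \ref{coupling} provides profiles that contradict Lemma \ref{helly}.\done

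Thus against independent opponents the oracle can decide on a player's action in advance, and almost always induce it truthfully. It remains to make these decisions compatible.

\begin{Theorem}\label{upper}
For every network, all plans and all weights, there is a consistent outcome with
$$w_i(R_i)\le\|w_i\|_2\sqrt{2q\ln n}\qquad\text{for every player } i.$$
With unit weights this gives $|R_i|\le\sqrt{2q|N_i|\ln n}$, and so $r(n,d,q)\le\sqrt{2dq\ln n}$.
\end{Theorem}

\pf Put $r_i=\|w_i\|_2\sqrt{2q\ln n}$. Consider the auxiliary finite game in which player $i$ chooses $a_i\in A_i$, and receives $1$ if $a_i$ is $r_i$-justified at $a$ and $0$ otherwise. Take a mixed Nash equilibrium. By Proposition \ref{safe} with $\eta=1/n$, each player has an action that fails to be justified with probability less than $1/n$. Her equilibrium strategy does at least as well. By the union bound, there is a profile at which no player's action fails. Choose a justifying set $R_i$ for each player.\done

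\noindent{\bf Remarks:}

1) Fix a rule that selects such an outcome, with unit weights, for each network and profile of plans. This defines an Oracle Game in which everyone can buy information. By Jensen's inequality, a player who pays $x$ learns the final actions of an expected fraction at least
$$I(x)-\sqrt{2q\,I(x)\ln n/(n-1)}$$
of her opponents, whatever they pay and however they respond. If $I$ is continuous and payments lie in a compact interval, expected payoffs are continuous in the payments and there are finitely many plans. The game then has a mixed equilibrium (Glicksberg, 1952).

\smallskip

2) Weights let us bound the value of the missing information. Suppose that player $i$ watches everyone, that a change in $a_j$ changes her payoff by at most $w_{ij}$, and that her plan is a best response to some belief about the withheld actions. After learning the whole profile, she could gain at most $2w_i(R_i)\le2\|w_i\|_2\sqrt{2q\ln n}$ by changing her action.

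\medskip

For the average player, the size of the population does not matter at all.

\begin{Proposition}\label{average}
If $|N_i|\le d$ for all $i$, where $d\ge1$, then for all plans there is a consistent outcome with average silence at most $1+\sqrt{2dq\ln(11d^3)}$.
\end{Proposition}

\pf At most $n/d$ players are watched by more than $d^2$ others. Tell these players nothing, which fixes their actions and costs at most $n$ reports. For the rest, take an equilibrium of the auxiliary game with $r=\sqrt{2dq\ln(11d^3)}$. By Proposition \ref{safe}, each failure event has probability less than $1/(11d^3)$. It depends on at most $d+1$ independent random actions, each of which enters at most $d^2+1$ such events. So it shares variables with at most $4d^3$ events, counting itself. Since $4e<11$, the Lov\'asz local lemma gives a profile with no failure.\done

\subsection{Necessary Silence}

The logarithm in Theorem \ref{upper} came from a union bound, and the factor $q$ from treating every action separately. Both reflect real obstructions.

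\begin{Theorem}\label{lower}
There are absolute constants $c,C>0$ such that for all $d,q\ge2$ and $n\ge d^C$,
$$r(n,d,q)\ge c\min\bigl\{d,\sqrt{d(q\ln q+\ln n)}\bigr\}.$$
Together with Theorem \ref{upper}, this has the following consequences for $n\ge d^C$.
\begin{enumerate}
\item For fixed $q$, $r(n,d,q)$ has order $\min\{d,\sqrt{d\ln n}\}$.
\item For fixed $\varepsilon>0$ and $q\ge n^\varepsilon$, it has order $\min\{d,\sqrt{dq\ln q}\}$.
\item If $d\to\infty$ and $n$ is bounded by a polynomial in $d$, then $r(n,d,q)=o(d)$ if and only if $q=o(d/\ln d)$.
\end{enumerate}
\end{Theorem}

The idea is that any method of guessing some players' actions better than chance can be turned into a paradox, by making those players avoid the guess.

Fix a \emph{core} of $d$ players with actions $\{0,\dots,q-1\}$. A \emph{sensor} is a plan with at most $q$ actions for a player who watches the core. Given $M$ sensors and a number $r$, a \emph{reading} at a core profile $a$ consists of one $r$-justified action for each sensor. A \emph{guess} consists of a list $\Lambda_j\subseteq\{0,\dots,q-1\}$ for each core player $j$. It \emph{beats chance} at $a$ if
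\begin{equation}\label{chance}
\sum_{j=1}^d\bigl(q\,\one[a_j\in\Lambda_j]-|\Lambda_j|\bigr)\ge1.
\end{equation}
A \emph{wide circuit} is a Boolean circuit whose gates are arbitrary functions of at most $d/10$ bits.

\begin{Lemma}\label{paradox}
Let $d\ge100$ and $r\le d/10$. Suppose there are $M$ sensors and a wide circuit with $Z$ gates that, for every $a$, turns each reading at $a$ into a guess that beats chance at $a$. Then $r(n,d,q)>r$ for all $n\ge(dqMZ)^{C_0}$, where $C_0$ is an absolute constant.
\end{Lemma}

The difficulty is that the oracle can show different readings to different players. We handle it by averaging over many copies of the circuit. This adapts a device from hardness proofs for equilibria (Daskalakis et al., 2009), in particular the purification gates and sorting networks of Deligkas et al.\ (2022).

\medskip

\pf A \emph{team} consists of $s=\lfloor d/2\rfloor$ players who watch the same players and use the same plan. Note that $r<s/2$. We describe the network while analyzing a supposed consistent outcome in which every silence is at most $r$. Let $a$ be its core profile. On messages not covered below, a player plays $0$.

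\smallskip
\noindent\emph{Step 1: obtaining unambiguous readings.} Put $B=qM$, and let $K$ be a power of two with $3dqB<K\le6dqB$. For each sensor, form a complete binary tree of teams with $K$ leaves. The root watches the core and uses the sensor as its plan. Every other team watches its parent. Members of a left child play the smallest action reported to them, and members of a right child play the largest.

Since $r<s/2$, all actions in the left child are at most a median of the parent's actions, and all actions in the right child are at least that median. Define the spread of a team as its largest action minus its smallest. The spreads of two children then add up to at most the spread of their parent. Hence all but at most $q-1$ leaves of each tree are unanimous.

Call $\kappa\in\{1,\dots,K\}$ \emph{good} if the $\kappa$th leaf of every tree is unanimous. At most $B$ indices are bad. Every action in a tree is played by some member of its root, so the leaves with a good index hold a reading at $a$.

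\smallskip
\noindent\emph{Step 2: computing guesses.} A team can watch two teams, take the first reported action from each, and apply any function to the pair. On unanimous inputs it is unanimous and correct. This lets us extract bits and evaluate gates with two inputs.

For a wide gate, first encode its inputs with a binary linear code of length $d$, dimension $\lfloor d/10\rfloor$ and minimum distance greater than $d/10$. Such a code exists by the Gilbert--Varshamov bound, and encoding takes $O(d^2)$ gates with two inputs. A team that watches one member from each of the $d$ resulting teams can recover the inputs despite $r$ withheld reports, and so can evaluate the gate.

Attach a copy of the circuit to the leaves of each index $\kappa$. For good $\kappa$ it computes a guess $\Lambda^\kappa$. Put
$$y^\kappa_{j,b}=q\,\one[b\in\Lambda^\kappa_j]-|\Lambda^\kappa_j|,\qquad Y_{j,b}=\sum_{\kappa\text{ good}}y^\kappa_{j,b}.$$
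Extend each copy so that it has $2q$ binary output teams for each pair $(j,b)$, of which exactly $q+y^\kappa_{j,b}$ play $1$ when $\kappa$ is good. By the definition and by (\ref{chance}),
\begin{equation}\label{score}
\sum_bY_{j,b}=0\quad\text{for each } j,\qquad\qquad\sum_jY_{j,a_j}\ge K-B.
\end{equation}

\noindent\emph{Step 3: combining the guesses.} For each $(j,b)$, feed its $2qK$ output teams into a circuit of AND and OR gates that returns $1$ exactly when more than $q(K+B)$ inputs equal $1$. A sorting network does this with $O(q^2K^2)$ gates. Call the final team $W_{j,b}$.

By monotonicity and induction, the action of each member of a gate's team lies between two values of that gate: its value when all inputs from bad copies are $0$, and its value when they are all $1$. In both cases the number of inputs equal to $1$ is within $qB$ of $qK+Y_{j,b}$. So all of $W_{j,b}$ plays $0$ if $Y_{j,b}\le0$, and all of it plays $1$ if $Y_{j,b}>2qB$.

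\smallskip
\noindent\emph{Step 4: avoiding the guesses.} For each $j$, form teams $V_{j,0},\dots,V_{j,q-1}$. The team $V_{j,0}$ plays $0$. For $b\ge1$, a member of $V_{j,b}$ plays $b$ if the first reported member of $W_{j,b}$ plays $0$. Otherwise she copies the first reported member of $V_{j,b-1}$. Finally, core player $j$ copies the first reported member of $V_{j,q-1}$.

By (\ref{score}), some $b^*$ has $Y_{j,b^*}\le0$, and all of $V_{j,b^*}$ plays $b^*$. A later team introduces its own action $b$ only if $Y_{j,b}\le2qB$. Hence $Y_{j,a_j}\le2qB$ for every $j$. Now (\ref{score}) gives $K\le B+2dqB$, contrary to the choice of $K$.

Every player watches at most $d$ others and needs at most $q$ actions, and the number of players is polynomial in $d,q,M,Z$.\done

To design sensors we need an elementary tail bound.

\begin{Lemma}\label{signs}
Let $S$ be a sum of $m$ independent uniform signs, and let $1\le\ell\le m$ be an integer. Then $\Pr(S\ge\sqrt{m\ell/8})\ge11^{-\ell}$.
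\end{Lemma}

\pf Divide the signs into $\ell$ groups, each of size at least $m/(2\ell)$. A sum of $t$ signs has second moment $t$ and fourth moment at most $3t^2$. By the Paley--Zygmund inequality and symmetry, it is at least $\sqrt t/2$ with probability at least $3/32>1/11$. If this happens in every group, then $S\ge\sqrt{m\ell/8}$.\done

The first construction exploits a large population.

\begin{Proposition}\label{population}
There is an absolute constant $C_1$ such that $r(n,d,2)>\sqrt{d\ell}/10$ for all integers $d\ge100$, $1\le\ell\le d$ and $n\ge(d\,11^\ell)^{C_1}$.
\end{Proposition}

\pf Write the core actions as $\pm1$, and put $r=\sqrt{d\ell}/10$ and $M=d\,11^\ell$. Choose $M$ independent uniform vectors $g\in\{\pm1\}^d$. By Lemma \ref{signs}, with probability at least $1-2^de^{-d}>0$, every $a$ has $\langle g,a\rangle\ge\sqrt{d\ell/8}>2r$ for some chosen $g$. Fix such a choice.

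The sensor for $g$ plays $1$ if the reported part of $\langle g,a\rangle$ exceeds $r$, and $0$ otherwise. In every reading at $a$ some sensor plays $1$, and any sensor that does so has $\langle g,a\rangle>0$. Take the first such $g$ and guess $\Lambda_j=\{g_j\}$. The sum in (\ref{chance}) equals $\langle g,a\rangle\ge1$. This guess is computed by a circuit of size polynomial in $dM$, so Lemma \ref{paradox} applies.\done

The second construction exploits a large action set. Here a single sensor rules out only a small share of the profiles, but many sensors together confine the core to short lists.

\begin{Proposition}\label{actions}
There are absolute constants $q_0,c_2,C_2>0$ such that $r(n,d,q)\ge c_2\sqrt{dq\ln q}$ whenever $q\ge q_0$, $q\ln q\le d$ and $n\ge d^{C_2}$.
\end{Proposition}

\pf Throughout, $q_0$ is taken sufficiently large. Put
$$k=\lfloor q/2\rfloor,\quad m=\lfloor d/k\rfloor,\quad\ell=\lfloor(\ln q)/10\rfloor,\quad u=\sqrt{m\ell}/10,\quad r=ku,$$
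$$\theta=10^{-4},\quad L=\lceil\sqrt q\,\rceil,\quad T=\lceil2mL\ln q\rceil,\quad M=kT.$$
Then $m\ge\ln q\ge10\ell$, and $c_2\sqrt{dq\ln q}\le r\le d/10$ for a suitable $c_2$. Fix $k$ disjoint blocks of $m$ core players.

\smallskip
\noindent\emph{The sensors.} A sensor is specified by a sign $h_j(b)$ for each core player $j$ and action $b$. For a profile $z$ of a block, let $H(z)=\sum_jh_j(z_j)$, summed over that block. The sensor names a block with the fewest withheld reports, together with the sign $\tau$ of the reported part of $H$ on that block (taking $\tau=1$ in a tie). This uses $2k\le q$ actions. If at most $r$ reports are withheld, the named block has lost at most $u$. Its true profile $z$ therefore satisfies
\begin{equation}\label{cert}
\tau H(z)\ge-u.
\end{equation}

Call a sequence $z^1,z^2,\dots$ of profiles of one block \emph{fresh} if each $z^t$ has at least $(1-\theta)m$ new coordinates, meaning coordinates $j$ with $z^t_j\notin\{z^1_j,\dots,z^{t-1}_j\}$. A sensor \emph{splits} the sequence if $H>u$ at one of its members and $H<-u$ at another. In that case some member violates (\ref{cert}), whichever sign $\tau$ is announced.

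Fix a fresh sequence of length $L$, and choose all the signs $h_j(b)$ independently and uniformly. Write $H(z^t)=F_t+O_t$, where $F_t$ is the contribution of the new coordinates. The sums $F_1,\dots,F_L$ use disjoint sets of signs, so they are independent, and each has at least $m/2$ terms. By Lemma \ref{signs}, each of the events $F_t\ge2.5u$ and $F_t\le-2.5u$ has probability at least $11^{-\ell}\ge q^{-1/4}$. By Hoeffding's inequality,
$$\Pr(|O_t|>u)\le2e^{-u^2/(2\theta m)}=2e^{-50\ell}.$$
So the probability $p$ that the sensor fails to split the sequence satisfies
$$p\le2Le^{-50\ell}+2\exp(-Lq^{-1/4})=O(q^{-4}),$$
and in particular $p\le1/(e^2k)$.

Now choose $M$ sensors independently. The probability that at least $T$ of them fail on this sequence is at most $\binom MTp^T\le(ekp)^T\le e^{-T}$. There are at most $kq^{mL}<e^T$ sequences to consider. We can therefore fix the sensors so that, for every fresh sequence of length $L$, fewer than $T$ of them fail to split it.

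\smallskip
\noindent\emph{The guess.} In any reading, some block is named by at least $T$ sensors. Take the first such block and the first $T$ sensors naming it. Let $S$ be the set of block profiles that satisfy their $T$ inequalities (\ref{cert}). Then $S$ contains the true profile of the block, and it contains no fresh sequence of length $L$.

Choose, by a fixed rule, a fresh sequence in $S$ that cannot be extended within $S$. For $j$ in the block, let $\Lambda_j$ be the set of its $j$th coordinates. Outside the block, let $\Lambda_j$ be empty. Each list has fewer than $L$ elements. The true profile does not extend the sequence, so more than $\theta m$ of its coordinates lie in their lists. The sum in (\ref{chance}) is thus at least $m(\theta q-L)\ge1$.

\smallskip
\noindent\emph{The circuit.} The guess depends only on the block, the selected set of $T$ sensors, and their announced signs. These data take at most $k\binom MT2^T\le k(2ek)^T$ values. If the set is encoded by its lexicographic rank, they occupy
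$$O(T\ln q)=O(d\,q^{-1/2}\ln^2q)$$
bits, which is at most $d/10$. This encoding is computable in time polynomial in $M$, and hence by a circuit of polynomial size. One wide gate for each pair $(j,b)$ then decides whether $b\in\Lambda_j$. Since $q$ and $M$ are bounded by polynomials in $d$, Lemma \ref{paradox} completes the proof.\done

\noindent\textbf{Proof of Theorem \ref{lower}:} Example 1 gives $r(n,d,q)\ge1$, which settles $d<100$ if $c$ is small. Let $d\ge100$ and $C\ge\max\{2C_1,C_2\}$. With $\ell=\min\{d,\lfloor\ln n/(5C_1)\rfloor\}$, we have $\ell\ge1$, and both $d^{C_1}$ and $11^{\ell C_1}$ are at most $\sqrt n$. Proposition \ref{population} gives a lower bound of order $\min\{d,\sqrt{d\ln n}\}$.

Next let $q'$ be the largest integer with $q'\le q$ and $q'\ln q'\le d$. Then $3q'\ln q'\ge\min\{d,q\ln q\}$. If $q'\ge q_0$, Proposition \ref{actions} gives a lower bound of order $\min\{d,\sqrt{dq\ln q}\}$. If $q'<q_0$, that quantity is $O(\sqrt d)$ and is covered by the first bound. The larger of the two bounds proves the inequality.

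The three consequences follow by comparison with Theorem \ref{upper}. For the third, note that $\ln n=O(\ln d)$, and that $q\ln q=o(d)$ is equivalent to $q=o(d/\ln d)$.\done

\section{Complete Networks}

In the networks just constructed, a small core is watched by a much larger population. We now consider the fully symmetric case, in which everyone watches everyone. Since plans may ignore reports, the silence needed in this case is $r(n,n-1,q)$. For fixed $q$ it is smaller than Theorem \ref{upper} suggests.

\begin{Theorem}\label{complete}
For all $n,q\ge2$,
$$\sqrt n/400-1\ \le\ r(n,n-1,q)\ \le\ 46\,q^{3/2}\sqrt n.$$
The lower bound holds even for the average silence.
\end{Theorem}

As in the discrepancy theorem of Spencer (1985), removing the logarithm requires something other than independent sampling. We use a parity argument. It combines anticommuting signs on the cube (Huang, 2019), the idea of localizing the kernel of an odd operator (Witten, 1982), and barrier weights like those of Batson et al.\ (2012). For a set $x$, let $x^\alpha$ denote $x$ with the membership of $\alpha$ reversed.

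\begin{Lemma}\label{parity}
Let $X$ be a family of subsets of $\{1,\dots,m\}$ with $|X|$ odd, and let $g:X\to\mathbb R^m$. Suppose that whenever $g_\alpha(x)>0$, we have $x^\alpha\in X$ and $\|g(x^\alpha)-g(x)\|_\infty\le1$. Then $\max_\alpha g_\alpha(x)<23\sqrt m$ for some $x\in X$.
\end{Lemma}

\pf Suppose not. For each $x$, let $\lambda(x)>\max_\alpha g_\alpha(x)$ be the unique solution of
$$\sum_\alpha\Bigl(\frac{23}{\lambda(x)-g_\alpha(x)}-\frac1{\sqrt m}\Bigr)_+^2=1.$$
As a function of the vector $g(x)$, this solution is monotone and commutes with adding a constant. It is therefore $1$-Lipschitz in the maximum norm. Put
$$h_\alpha=\min\{\lambda-g_\alpha,\,23\sqrt m\},\qquad v_\alpha=23/h_\alpha,\qquad s_\alpha=v_\alpha-1/\sqrt m\ \ge0.$$
At every $x$ we have $\|s\|_2=1$ and $\|v\|_2\le2$. In particular $\lambda\ge\max_\alpha g_\alpha+11$. If $s_\alpha(x)>0$, then $g_\alpha(x)>\lambda(x)-23\sqrt m$, and so
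\begin{equation}\label{margin}
s_\alpha(x)>0\quad\Longrightarrow\quad g_\alpha(x)>1.
\end{equation}

On the space with an orthonormal basis $e_x$ indexed by all subsets, define
$$\gamma_\alpha e_x=(-1)^{|\{\beta\in x:\ \beta<\alpha\}|}\,e_{x^\alpha}.$$
These symmetric matrices anticommute and square to the identity. Hence $\sum_\alpha t_\alpha\gamma_\alpha$ is orthogonal for every unit vector $t$. Define $De_x=\sum_\alpha s_\alpha(x)\gamma_\alpha e_x$ for $x\in X$. By (\ref{margin}), $D$ maps $\mathbb R^X$ into itself. It exchanges the subspaces spanned by sets of even and of odd size. These have different dimensions, so $D$ is singular. Thus $E=D^{\mathsf T}D-\mathrm{Id}$ has operator norm $\|E\|\ge1$.

We now bound $\|E\|$ from above. Orthogonality of $\sum_\alpha s_\alpha(x)\gamma_\alpha$ gives
$$E_{yx}=\sum_\alpha\bigl(s_\alpha(y)-s_\alpha(x)\bigr)\langle\gamma_\alpha e_y,De_x\rangle.$$
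Consider a nonzero term, and let $z=y^\alpha$. Then $D_{zx}\ne0$, so $\|g(z)-g(x)\|_\infty\le1$. Also $s_\alpha(x)>0$ or $s_\alpha(y)>0$, and in either case (\ref{margin}) implies $g_\alpha(z)>0$. Let $P_\alpha$ be the coordinate projection onto $\{z\in X:g_\alpha(z)>0\}$, and put $T_\alpha=\gamma_\alpha P_\alpha D$. We may therefore replace the inner product above by $(T_\alpha)_{yx}$. Writing $H_\alpha$ and $V_\alpha$ for the diagonal matrices of $h_\alpha$ and $v_\alpha$, we obtain
$$E=\frac1{23}\sum_\alpha V_\alpha(T_\alpha H_\alpha-H_\alpha T_\alpha)V_\alpha.$$

If $(T_\alpha)_{yx}\ne0$, then $\|g(x)-g(y)\|_\infty\le2$, and hence $|h_\alpha(x)-h_\alpha(y)|\le4$. For unit vectors $\xi,\zeta$, the function $t\mapsto\langle\xi,e^{-\mathrm itH_\alpha}T_\alpha e^{\mathrm itH_\alpha}\zeta\rangle$ is thus a trigonometric sum with frequencies in $[-4,4]$. It is bounded by $\|D\|$ on the real line. Bernstein's inequality states that the derivative of such a sum is at most $4$ times its supremum in absolute value. At $t=0$ this gives $\|T_\alpha H_\alpha-H_\alpha T_\alpha\|\le4\|D\|$. Since $\sum_\alpha v_\alpha^2\le4$ at every point,
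$$|\langle\xi,E\zeta\rangle|\le\frac{4\|D\|}{23}\sum_\alpha\|V_\alpha\xi\|\,\|V_\alpha\zeta\|\le\frac{16}{23}\|D\|.$$
Finally $\|D\|^2\le1+\|E\|\le2\|E\|$. So $\|E\|^2\le\frac{512}{529}\|E\|$, which contradicts $\|E\|\ge1$.\done

\noindent\textbf{Proof of Theorem \ref{complete}:} For the upper bound, put $r=46q^{3/2}\sqrt n$. Let $u_i(b,a)$ be the smaller of $r$ and the Hamming distance from $a_{N_i}$ to $U_{i,b}(r)$, where the distance to the empty set is infinite. This quantity does not depend on $a_i$, and it changes by at most $1$ when another action changes. Moreover,
\begin{equation}\label{far}
\max_bu_i(b,a)>r/q=46\sqrt{nq}.
\end{equation}
Otherwise the nearest points of the sets $U_{i,b}(r)$ would agree outside at most $r$ coordinates, contrary to Lemma \ref{helly}.

Take as ground set the $m\le nq$ pairs $(i,b)$ with $b\in A_i$. Let $X$ consist of the tuples $x=(x_1,\dots,x_n)$ of nonempty sets $x_i\subseteq A_i$. Its size $\prod_i(2^{|A_i|}-1)$ is odd. Let $a(x)_i$ be the first element of $x_i$ in a fixed order, and put
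$$g_{i,b}(x)=\tfrac12\Bigl(u_i(b,a(x))-\min_{b'\in x_i}u_i(b',a(x))\Bigr).$$
If $g_{i,b}(x)>0$, then $b$ is not a minimizer. Reversing its membership leaves $x_i$ nonempty and does not change player $i$'s coordinates of $g$. It changes at most one entry of $a(x)$, so every other coordinate of $g$ changes by at most $1$. Lemma \ref{parity} gives an $x$ at which all $g_{i,b}(x)<23\sqrt{nq}$. By (\ref{far}), the profile $a=a(x)$ has $u_i(a_i,a)>0$ for every $i$. Every action in it is therefore $r$-justified.

For the lower bound we use the multiplayer matching pennies construction of Azrieli and Shmaya (2013). We may assume $\sqrt n>400$. Put $k=\lfloor n/2\rfloor$ and $t=\sqrt k/17-1$, and let $G$ be a random $k\times k$ sign matrix. For a fixed sign vector $y$, the entries of $Gy$ are independent, and each lies in $[-t,t]$ with probability at most $(t+1)/\sqrt k=1/17$. The probability that at least half of them do so for some $y$ is at most $4^k17^{-k/2}<1$. We can therefore fix $G$ with $\|Gy\|_1\ge kt/2$ for all $y$.

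Let $k$ row players choose signs $x_i$ and $k$ column players choose signs $y_j$. Row player $i$ plays the sign of the reported part of $(Gy)_i$. Column player $j$ plays the opposite of the sign of the reported part of $(G^{\mathsf T}x)_j$. In any consistent outcome,
$$\|Gy\|_1-2\sum_{\text{rows } i}|R_i|\ \le\ x^{\mathsf T}Gy\ \le\ \sum_{\text{columns } j}|R_j|.$$
Since $k\ge n/3$, the average silence is at least $kt/(4n)\ge t/12\ge\sqrt n/400-1$.\done

\section{Conclusion}

The paradox of two players who spy on each other does not rule out nearly complete mutual espionage among many. With a fixed number of actions, an oracle that knows the plans can tell each of $n$ players all but $O(\sqrt n)$ of the others' final actions without a false statement, and this order is optimal. On general networks the necessary silence also grows with the population and with the number of actions, as described by (\ref{main}).

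These guarantees concern the number or the total weight of withheld reports. They cannot protect every particular report, because any two players can reproduce Example 1. They are also existence results. We give no efficient procedure for the oracle, and we do not determine equilibrium payments, which may depend on the consistent outcome that it selects.

Two quantitative questions remain open. The bounds in (\ref{main}) can differ when $q$ grows, but more slowly than every power of $n$. For complete networks, Theorem \ref{upper} allows almost full disclosure when $q=o(n/\ln n)$, while Proposition \ref{many} excludes it when $q\ge2n$. We do not know where the transition lies between these values.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Azrieli, Y. and Shmaya, E. (2013). Lipschitz games. \emph{Mathematics of Operations Research} 38. arXiv:1107.1520.
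\item Batson, J., Spielman, D. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing} 41.
\item Baumeler, \"A. and Tselentis, E. (2021). Equivalence of grandfather and information antinomy under intervention. \emph{EPTCS} 340.
\item Baumeler, \"A. and Wolf, S. (2016). The space of logically consistent classical processes without causal order. \emph{New Journal of Physics} 18.
\item Berendsohn, B. A., Boyadzhiyska, S. and Kozma, L. (2022). Fixed-point cycles and EFX allocations. arXiv:2201.08753.
\item Chaudhury, B. R., Garg, J., Mehlhorn, K., Mehta, R. and Misra, P. (2021). Improving EFX guarantees through rainbow cycle number. \emph{Proceedings of EC}.
\item Daskalakis, C., Goldberg, P. and Papadimitriou, C. (2009). The complexity of computing a Nash equilibrium. \emph{SIAM Journal on Computing} 39.
\item Deligkas, A., Fearnley, J., Hollender, A. and Melissourgos, T. (2022). Pure-Circuit: strong inapproximability for PPAD. \emph{Proceedings of FOCS}.
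\item Fallenstein, B., Taylor, J. and Christiano, P. (2015). Reflective oracles: a foundation for classical game theory. arXiv:1508.04145.
\item Glicksberg, I. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the AMS} 3.
\item Grunberg, E. and Modigliani, F. (1954). The predictability of social events. \emph{Journal of Political Economy} 62.
\item Heitzig, J. (2026). Unbiased canonical set-valued oracles via lattice theory. arXiv:2606.26418.
\item Huang, H. (2019). Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. \emph{Annals of Mathematics} 190.
\item Kalai, E. (2004). Large robust games. \emph{Econometrica} 72.
\item Marton, K. (1996). A measure concentration inequality for contracting Markov chains. \emph{Geometric and Functional Analysis} 6.
\item Sivashankar, V. (2026). A linear bound on the rainbow cycle number and approximate EFX. arXiv:2607.27455.
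\item Solan, E. and Yariv, L. (2004). Games with espionage. \emph{Games and Economic Behavior} 47.
\item Spencer, J. (1985). Six standard deviations suffice. \emph{Transactions of the AMS} 289.
\item Witten, E. (1982). Supersymmetry and Morse theory. \emph{Journal of Differential Geometry} 17.
\item Young, M. J. and Belmonte, A. (2020). Simultaneous games with purchase of randomly supplied perfect information: Oracle Games. arXiv:2002.08309.
\end{list}

\end{document}
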